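# The price of projection in cluster based inference for extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of Drees, Janßen and Neblung averages valid spectral tail laws computed from the observed clusters. We determine what this costs for finitely dependent time series with bounded cluster length whose exceedances satisfy a second order condition with exponent $\rho>0$. The target is the law of the spectral tail process at a fixed lag, and the loss is uniform over a Vapnik–Chervonenkis class of sets bounded away from the origin. The minimax rate is $n^{-\rho/(1+2\rho)}$. Among all estimators that average valid laws over short blocks it is exactly $n^{-\rho/(1+3\rho)}$, and no threshold or block length makes the projection estimator faster in the worst case. In dimension $d\ge2$, even the best mixture of shifted and rescaled parts of the sample misses the minimax rate. For a known index of regular variation, a signed multilevel version of the projection attains it.

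## 1. Introduction

The damage caused by a flood or a market crash depends on how the episode unfolds as well as on its peak. For a stationary regularly varying time series $(X_t)_{t\in\mathbb Z}$ in $\mathbb R^d$, such episodes are described by the *tail process* $Y$, the limit in finite-dimensional distributions of $X/u$ given $\|X_0\|>u$ as $u\to\infty$. By Basrak and Segers (2009), $Y=\|Y_0\|\Theta$, where $\|Y_0\|$ is Pareto with index $\alpha>0$ and independent of the *spectral tail process* $\Theta$. We consider estimation of the law $p$ of $\Theta_i$, for a fixed lag $i\neq0$, from $X_1,\dots,X_n$.

Let $W_t=(X_{t+h})_{|h|\le s}$. Let $\mathcal T_n$ be the set of times $s<t\le n-s$ at which $\|X_t\|$ exceeds a threshold $u_n$, and let $N_n$ be their number. The *forward estimator* (Drees, Segers and Warchoł, 2015; Davis et al., 2018) is
$$\hat p^f_n=\frac1{N_n}\sum_{t\in\mathcal T_n}\delta_{X_{t+i}/\|X_t\|}.$$
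It ignores the constraints that stationarity puts on $\Theta$ through the time change formula. One of these is
$$E\|\Theta_i\|^\alpha=P\{\Theta_{-i}\ne0\}\le1.\tag{1.1}$$

For a sequence $x$ with $0<\|x\|_\alpha^\alpha:=\sum_h\|x_h\|^\alpha<\infty$, define the RS-transform and its marginal at lag $i$ by
$$\mathrm{RS}(x)=\sum_h\frac{\|x_h\|^\alpha}{\|x\|_\alpha^\alpha}\,\delta_{(x_{h+t}/\|x_h\|)_{t\in\mathbb Z}},\qquad \xi(x)=\sum_h\frac{\|x_h\|^\alpha}{\|x\|_\alpha^\alpha}\,\delta_{x_{h+i}/\|x_h\|}.$$
Each $\mathrm{RS}(x)$ is the law of a spectral tail process. By Theorem 2.4 of Janßen (2019), every spectral tail process with $\|\Theta\|_\alpha<\infty$ a.s. satisfies
$$E[\mathrm{RS}(\Theta)]=P^\Theta,\qquad\text{and hence}\qquad E[\xi(\Theta)]=p.\tag{1.2}$$
Drees, Janßen and Neblung (2021), cited as DJN below, therefore proposed the *projection estimator*
$$\hat p_n=\frac1{N_n}\sum_{t\in\mathcal T_n}\xi(W_t),$$
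with a growing window $s=s_n$. Under a bias condition they prove asymptotic normality with the same normalization as for $\hat p^f_n$. Related estimators based on blocks with large $\ell^p$-norm were developed by Buriticá, Mikosch and Wintenberger (2023). Their limit theory (Buriticá and Wintenberger, 2022) also assumes a negligible bias.

These results do not say whether the different estimators tolerate the same thresholds. We show that they do not, and that the cause is the projection principle itself. For the class of finitely dependent series with second order exponent $\rho$ and the loss defined in Section 2, we obtain the following worst-case rates.

| Estimators | Best rate |
|---|---|
| All | $n^{-\rho/(1+2\rho)}$, attained by $\hat p_n^f$ |
| Averages of laws satisfying (1.1), computed from blocks of length $O(n^{\beta_0})$ with $\beta_0<1/(1+3\rho)$ | $n^{-\rho/(1+3\rho)}$, attained by $\hat p_n$ |
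| Mixtures of RS-transforms of parts of the sample, with arbitrary weights, for $d\ge2$ | no faster than $n^{-\rho/(1+\gamma_d\rho)}$, where $\gamma_d=3-\frac2{d+1}$ |

The mechanism is a small value that precedes the peak of a cluster. Suppose such precursors carry mass $\varepsilon$ in $p$. The second order condition allows them to be missing from all but about $n\varepsilon^{1+1/\rho}$ clusters. By (1.1), the blocks that report them must then supply almost all the mass of the estimate. The rest of $p$ is thus estimated with error $(n\varepsilon^{1+1/\rho})^{-1/2}$. Equating this with $\varepsilon$ gives the second row.

The first row is of a classical type (Hall and Welsh, 1984; Drees and Huang, 1998) and serves as a benchmark. The other two appear to be new. Closest in spirit is Bücher, Volgushev and Zou (2019), where block maxima and threshold methods are shown to have different second order parameters in some models. That positivity can obstruct bias removal is known in Monte Carlo theory (Jacob and Thiery, 2015). The third row uses the Fourier method of discrepancy theory (Beck and Chen, 1987), in a variant of the half-space bound of Alexander (1990). Our bias correction adapts multilevel Monte Carlo (Giles, 2008) in the randomized form of McLeish (2011) and Rhee and Glynn (2015).

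Section 2 states the bounds, and Subsection 2.1 constructs the least favourable series. Section 3 presents the corrected estimator. The theorems are proved in the Appendix.

The norm on $\mathbb R^d$ is Euclidean, and finite sequences are padded with zeros. We write $\mu(g)=\int g\,d\mu$, and $|\mu|$ for the total mass of a nonnegative measure. An estimator whose denominator vanishes is set to $\delta_0$. Constants $c,C>0$ depend only on the fixed parameters of the problem.

## 2. Asymptotics

Fix $d\ge1$, $i\ne0$, $\alpha,\rho>0$, integers $s\ge2|i|$ and $L\ge5s$, and a constant $K\ge2^{4s+1}$. Let $T$ replace every entry of norm at most 1 in a sequence by 0. Denote by $\mathcal P$ the class of laws of stationary time series that are regularly varying with index $\alpha$ and satisfy the following two conditions.

**(FD)** The series is $L$-dependent, and $\Theta_t=0$ a.s. for $|t|>s$.

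**(SO)** There is $c_X\in[1/K,K]$ such that, for all $u\ge1$ and all measurable $f:(\mathbb R^d)^{2s+1}\to[-1,1]$,
$$\Big|u^\alpha E\big[f(T(W_0/u))\,1\{\|X_0\|>u\}\big]-c_X\,E f\big(T((Y_h)_{|h|\le s})\big)\Big|\le Ku^{-\alpha\rho}.$$

Condition (SO) is a total variation version of the usual second order condition on joint exceedances. Like that condition, it says nothing about values far below the threshold. Our lower bounds remain true for every larger class, for example if (FD) is relaxed to mixing or $f$ is restricted to indicators of orthants.

Let $\mathcal A$ consist of the sets $H\cap\{\|y\|>r\}$, where $r\ge1/4$ and $H$ is a closed half-space or $\mathbb R^d$. The loss is measured by
$$\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|.$$
For $d=1$ this is equivalent to the supremum over the half-lines $(x,\infty)$ and $(-\infty,-x)$ with $x\ge1/4$. Put $k_n=nu_n^{-\alpha}$. All $O_P$-terms are uniform over $\mathcal P$.

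**Theorem 2.1.** *(i) If $u_n\to\infty$ and $k_n\to\infty$, then*
$$\|\hat p^f_n-p\|_{\mathcal A}=O_P\big(k_n^{-1/2}+u_n^{-\alpha\rho}\big),\qquad \|\hat p_n-p\|_{\mathcal A}=O_P\big(k_n^{-1/2}+u_n^{-\alpha\rho/(1+\rho)}\big).$$
*The first bound is of order $n^{-\rho/(1+2\rho)}$ for $u_n^\alpha=n^{1/(1+2\rho)}$. The second is of order $n^{-\rho/(1+3\rho)}$ for $u_n^\alpha=n^{(1+\rho)/(1+3\rho)}$.*

*(ii) There is $c>0$ such that every sequence of estimators $\hat\mu_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big\{\|\hat\mu_n-p\|_{\mathcal A}\ge c\,n^{-\rho/(1+2\rho)}\big\}\ge\tfrac14 .$$

In these bounds, projection turns the exponent $\rho$ into $\rho/(1+\rho)$. Our main result is that no estimator of the same kind avoids this loss. We allow an estimated index, and we retain from the time change formula only its consequence (1.1).

**(I)** $\hat\alpha_n$ is a function of $\|X_1\|,\dots,\|X_n\|$, and $(\hat\alpha_n-\alpha)\log n\to0$ in probability, uniformly over $\mathcal P$.

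**(BA)** The estimator is a block average
$$\hat\mu_n=\sum_{b=1}^{n-m_n+1}M_b\Big/\sum_{b=1}^{n-m_n+1}|M_b|.$$
Each $M_b$ is a finite nonnegative measure on $\mathbb R^d$ with $\int\|y\|^{\hat\alpha_n}M_b(dy)\le|M_b|$. It may be any measurable function of the block $(X_b,\dots,X_{b+m_n-1})$ and of all the norms $\|X_1\|,\dots,\|X_n\|$.

For $I\subset\{1,\dots,n\}$, let $X_I$ be the sample with the entries outside $I$ set to 0. Let $\mathcal C_n$ be the set of all mixtures
$$\sum_{I:\,X_I\ne0}\omega_I\,\xi(X_I),\qquad\omega_I\ge0,\quad\sum_I\omega_I=1,\tag{2.1}$$
where $\xi$ is computed with the index $\hat\alpha_n$.

**Theorem 2.2.** *Assume (I).*

*(i) Let $0\le\beta_0<\beta$ and $\beta\ge1/(1+3\rho)$. There is $c>0$ such that every sequence of estimators satisfying (BA) with $m_n=O(n^{\beta_0})$ obeys*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big\{\|\hat\mu_n-p\|_{\mathcal A}>c\,n^{-\beta\rho}\big\}\ge\tfrac18.\tag{2.2}$$

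*(ii) The bound (2.2) holds with $\beta=1/(1+3\rho)$ for every estimator of the form (2.1) whose weights are functions of $\|X_1\|,\dots,\|X_n\|$.*

Since $\hat p_n$ satisfies (BA) with $m_n=2s+1$, the minimax rate among block averages is exactly $n^{-\rho/(1+3\rho)}$ whenever $\beta_0<1/(1+3\rho)$.

**Remark.** (a) Part (ii) has no restriction on block lengths. It covers the estimator of DJN with any $u_n$ and $s_n$, including values selected from the norms. It also covers averages of RS-transforms of the blocks with the largest $\ell^p$-norms. Part (i) further allows blocks to be tapered, smoothed or completed by imputed values.

(b) Condition (I) holds for $\hat\alpha_n=\alpha$. By (SO) with $f=1$ and Chebyshev's inequality, the Hill estimator with threshold $u_n$ has error $O_P(k_n^{-1/2}+u_n^{-\alpha\rho})$. It therefore satisfies (I) if $u_n^\alpha=n^\gamma$ with $0<\gamma<1$.

(c) These are worst-case statements, and $\hat p_n$ need not be slower in a particular model. For instance, if (SO) holds without the censoring map $T$, then the bias of $\hat p_n$ is $O(u_n^{-\alpha\rho})$.

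One might hope to rescue the RS-transform by choosing the weights in (2.1) from the whole sample, say by empirical likelihood or minimum distance. For multivariate series this fails even if the weights may depend on the true law.

**Theorem 2.3.** *Assume (I), and let $d\ge2$ and $\gamma_d=3-2/(d+1)$. There are $c>0$ and $P_n\in\mathcal P$, with target laws $p_n$, such that*
$$P_n\Big\{\inf_{\mu\in\mathcal C_n}\|\mu-p_n\|_{\mathcal A}\ge c\,n^{-\rho/(1+\gamma_d\rho)}\Big\}\to1.$$

We do not claim that this exponent is sharp, nor that (2.2) is sharp for $\beta_0\ge1/(1+3\rho)$.

### 2.1. Time series with hidden precursors

All three lower bounds use one family. Its parameters are $\varepsilon\in(0,1)$, $\delta\in[0,\varepsilon]$ and signs $\sigma,\tau\in\{-1,1\}$. Put $a=\varepsilon^{-1/\rho}$. Let $\mathbf e$ be the first unit vector, and let $Q$ be the cube with centre $\mathbf e/2$ and side $1/(4\sqrt d)$. Points of $Q$ have norm in $[3/8,5/8]$ and positive first coordinate.

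Let $(\eta_t)$ be i.i.d. fair bits. Call $t$ a *centre* if $\eta_t=1$ and $\eta_{t-1}=\dots=\eta_{t-4s}=0$. This has probability $\lambda=2^{-4s-1}$, and distinct centres are more than $4s$ apart.

Independently of the bits, attach i.i.d. marks $(R,U,V,S)$ to all times. Here $R,U,V$ are independent, $P\{R^\alpha>x\}=1/x$ for $x\ge1$, $U$ is uniform on $[1,3]$, and $V$ is uniform on $Q$. Given these, $S$ is a random sign with mean $\tau\delta\,1\{R^\alpha>a\}$. Let $G=\operatorname{sign}(U-2)$.

The *cluster* at a centre $t$ occupies the times $t-i,t,t+i$. It is called *large* if $R^\alpha>a$ and *giant* if $R^\alpha>a/\varepsilon$. Set
$$(X_{t-i},X_t,X_{t+i})=\begin{cases}R\,\big((\varepsilon/U)^{1/\alpha}\mathbf e,\ \sigma G\mathbf e,\ SV\big)&\text{if the cluster is giant},\\[2pt] R\,\big(0,\ G\mathbf e,\ SV\big)&\text{otherwise},\end{cases}\tag{2.3}$$
and let $X$ vanish at all other times. The series is stationary and $5s$-dependent. Times in different clusters are more than $3s$ apart. The norms do not depend on $\sigma$ or $S$.

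To verify (SO), we compare $X$ with the series $X^*$ in which every cluster is
$$R\,\big((\varepsilon/U)^{1/\alpha}\mathbf e,\ \sigma G\mathbf e,\ S^*V\big),$$
where the sign $S^*$ has mean $\tau\delta$ and is independent of $(R,U,V)$. The three vectors multiplying $R$ have norm at most 1. For $0<z\le1\le u$, the event $\{Rz>u\}$ has probability $z^\alpha u^{-\alpha}$, and given this event $Rz/u$ is again Pareto. Hence $X^*$ satisfies (SO) with error zero and $c_X=\lambda Z$, where
$$Z=\varepsilon E[1/U]+1+E\|V\|^\alpha\in[1,3].$$
Other clusters have independent radii and vanish in the limit, so $\Theta_t=0$ for $|t|>2|i|$. The law $p=p^{\sigma,\tau}$ of $\Theta_i$ is given by
$$Z\,p^{\sigma,\tau}(g)=E\Big[\frac\varepsilon U\,g\big(\sigma G(U/\varepsilon)^{1/\alpha}\mathbf e\big)\Big]+E\,g(S^*V)+E\|V\|^\alpha\,g(0).\tag{2.4}$$

Replacing $G$ by $\sigma G$ in the second line of (2.3) does not change the law of $X$. After this replacement, couple $S$ and $S^*$ so that they agree for large clusters and otherwise differ with conditional probability $\delta/2$. Giant clusters of $X$ and $X^*$ then coincide, so the two series have the same tail process.

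After division by $u$ and application of $T$, two corresponding clusters can differ only if
$$u^\alpha/\varepsilon<R^\alpha\le a/\varepsilon,\qquad\text{or}\qquad u^\alpha<R^\alpha\le a\ \text{ and }\ S\ne S^*.$$
This is impossible for $u^\alpha\ge a$. For $u^\alpha<a$ it has probability at most $2\varepsilon u^{-\alpha}\le2u^{-\alpha(1+\rho)}$. Summing over the three positions in a cluster bounds the error in (SO) by $12u^{-\alpha\rho}$. Thus the law of $X$ belongs to $\mathcal P$.

In the proofs, $\varepsilon$ depends on $n$. For the projection estimator, the loss is already visible for one series and one set.

**Example 2.4.** Let $d=1$ and $A=(1,\infty)$. Keep the centres, but use the clusters
$$(X_{t-i},X_t)=R\,\big(D^{1/\alpha}1\{R^\alpha>D^{-1-1/\rho}\},\ 1\big),$$
where $D$ is independent of $R$ and $P\{D=2^{-j}\}=1/(j(j+1))$ for $j\ge1$. Define $X^*$ by omitting the indicator. A deleted precursor would have exceeded $u$ only if $D<u^{-\alpha\rho}$ and $R^\alpha>u^\alpha/D$. This has probability at most $u^{-\alpha(1+\rho)}$, so the series belongs to $\mathcal P$ as above.

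Deleting a precursor lowers $\xi(W_0)(A)$ from $D/(1+D)$ to 0. Therefore
$$E\big[\xi(W_0)(A)\,1\{|X_0|>u\}\big]\le c_Xu^{-\alpha}p(A)-\tfrac\lambda2E\big[D\,1\{u^\alpha<R^\alpha\le D^{-1-1/\rho}\}\big].$$
In the last expectation keep only $D=2^{-j}$, for the least $j$ with $2^{j(1+1/\rho)}\ge2u^\alpha$. For large $u$ this gives
$$p(A)-E\big[\xi(W_0)(A)\bigm||X_0|>u\big]\ge c\,u^{-\alpha\rho/(1+\rho)}/\log^2u.$$
Enlarging the window from $s$ to $s_n$ changes the left side by at most $Cs_nE[1\wedge(R/u)^\alpha]=O(s_nu^{-\alpha}\log u)$. So for $s\le s_n=u_n^{o(1)}$, the bias condition of DJN, which requires a bias $o(k_n^{-1/2})$, forces $k_n\le n^{2\rho/(1+3\rho)+o(1)}$. For the forward estimator, $k_n=o(n^{2\rho/(1+2\rho)})$ suffices.

## 3. A multilevel projection estimator

The bias of $\hat p_n$ comes from entries of $W_t$ that are much smaller than $X_t$. We use each such entry only when $X_t$ is large enough to make it reliable, and we compensate with a weight.

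For a window $x$ with $x_0\ne0$ and $j\ge1$, let $x^{[j]}$ be $x$ with all entries satisfying $\|x_h\|^\alpha\le2^{-j}\|x_0\|^\alpha$ set to 0. Given an integer $J=J_n\ge1$, put
$$\Gamma_t=\mathrm{RS}\big(W_t^{[J]}\big)+\sum_{l\ge1}3^l\,1\{\|X_t\|^\alpha>3^lu_n^\alpha\}\Big(\mathrm{RS}\big(W_t^{[J+l]}\big)-\mathrm{RS}\big(W_t^{[J+l-1]}\big)\Big).$$
The size of the exceedance plays the role of the random level in the scheme of Rhee and Glynn. Each $\Gamma_t$ is a finite linear combination of spectral tail laws with total mass 1. It therefore satisfies the time change formula exactly, but it need not be nonnegative. Let $\tilde p_n$ be the marginal at lag $i$ of $N_n^{-1}\sum_{t\in\mathcal T_n}\Gamma_t$, and let
$$\bar p_n=E[\xi(W_0)\mid\|X_0\|>u_n],\qquad v_n=P\{\|X_0\|>u_n\}.$$

**Theorem 3.1.** *Let $\alpha$ be known, $u_n\to\infty$, $k_n\to\infty$ and $2^J\le u_n^\alpha$. Then*
$$\big\|(\tilde p_n-p)-(\hat p_n-\bar p_n)\big\|_{\mathcal A}=O_P\big(2^{-J}k_n^{-1/2}+(2^Ju_n^{-\alpha})^\rho\big).\tag{3.1}$$

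*(i) For $J=1$ and $u_n^\alpha=n^{1/(1+2\rho)}$, we have $\|\tilde p_n-p\|_{\mathcal A}=O_P(n^{-\rho/(1+2\rho)})$.*

*(ii) Fix $P\in\mathcal P$, and suppose that $J\to\infty$ and $k_n^{1/2}(2^Ju_n^{-\alpha})^\rho\to0$. Then the finite-dimensional distributions of $\sqrt{nv_n}\,(\tilde p_n(A)-p(A))$, indexed by the $A\in\mathcal A$ with $p(\partial A)=0$, converge to those of a centred Gaussian process with covariance*
$$E\Big[\sum_j\big(\|\Theta_j\|^\alpha\wedge1\big)\,\big(\xi(\Theta)(A)-p(A)\big)\big(\xi(\Theta)(B)-p(B)\big)\Big].\tag{3.2}$$

The covariance (3.2) is the one DJN obtain for $\hat p_n$. A suitable $J$ exists whenever $k_n=o(n^{2\rho/(1+2\rho)})$. So any variance reduction achieved by projecting is available throughout this range of thresholds.

The estimator $\hat p_n$ has three properties: it is an average of block terms, these terms are nonnegative, and they obey the time change formula. Giving up any one of them restores the minimax rate. The forward estimator gives up the third and $\tilde p_n$ the second. A minimum distance projection of $\hat p^f_n$ onto all valid laws, in the spirit of Fils-Villetard, Guillou and Segers (2008), gives up the first. By the triangle inequality, a minimizer up to $1/n$ has error at most $2\|\hat p^f_n-p\|_{\mathcal A}+1/n$.

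## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Put $\xi_0=0$, and for $j\ge1$ put $\xi_j(x)=\xi(x^{[j]})$ and $\psi_j=\xi_j-\xi_{j-1}$. These maps are invariant under rescaling of $x$.

**Lemma A.1.** *Restricted to $\{\|y\|>1/4\}$, each of the signed measures $\xi(x)-\xi_j(x)$ and $\psi_j(x)$ has the form $\sum_{|h|\le s}w_h(x)\delta_{x_{h+i}/\|x_h\|}$ with $\sum_h|w_h(x)|\le C2^{-j}$.*

*Proof.* Scale so that $\|x_0\|=1$, and let $j\ge1$. Truncation leaves an atom in place, removes it, or moves it to 0. An atom in $\{\|y\|>1/4\}$ is removed or moved only if $\|x_h\|^\alpha\le2^{-j}$ or $\|x_{h+i}\|^\alpha\le2^{-j}$. In both cases $\|x_h\|^\alpha\le4^\alpha2^{-j}$. The normalizing sums of $x$ and $x^{[j]}$ are at least 1 and differ by at most $2s\,2^{-j}$. This proves the claim for $\xi-\xi_j$, which is trivial for $j=0$. The claim for $\psi_j$ follows by subtraction. ∎

**Lemma A.2.** *For $j\ge1$ and $u^\alpha\ge2^j$,*
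$$\big\|u^\alpha E[\psi_j(W_0)1\{\|X_0\|>u\}]-c_XE\psi_j(\Theta)\big\|_{\mathcal A}\le C(2^ju^{-\alpha})^\rho.$$

*Proof.* For $A\in\mathcal A$ let $f(x)=\psi_j(x)(A)\,1\{\|x_0\|^\alpha>2^j\}$. If the indicator equals 1, entries of norm at most 1 do not affect $\xi_j$ or $\xi_{j-1}$. Hence $f=f\circ T$. Moreover $|f|\le C2^{-j}$ by Lemma A.1, and $Ef(Y)=2^{-j}E\psi_j(\Theta)(A)$. Apply (SO) at the level $2^{-j/\alpha}u$ and multiply by $2^j$. ∎

**Lemma A.3.** *Let $u_n\to\infty$ and $k_n\to\infty$. Suppose that, on $\{\|y\|>1/4\}$, the signed measure $F_n(x)$ equals a countable sum $\sum_lw_l(x)\delta_{y_l(x)}$ with*
$$\sum_lE\big[w_l(W_0)^2\bigm|\|X_0\|>u_n\big]^{1/2}\le b_n.$$
*Then, with $\bar F_n=E[F_n(W_0)\mid\|X_0\|>u_n]$,*
$$\Big\|\frac1{N_n}\sum_{t\in\mathcal T_n}F_n(W_t)-\bar F_n\Big\|_{\mathcal A}=O_P\big(b_nk_n^{-1/2}\big).$$

*Proof.* The class $\mathcal A$ is a pointwise measurable VC class. For i.i.d. pairs $(w_t,y_t)$, Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) therefore give
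$$E\sup_{A\in\mathcal A}\Big|\sum_{t\le n}\big(w_t1_A(y_t)-E[w_t1_A(y_t)]\big)\Big|\le C\,(nEw_1^2)^{1/2}.$$
The windows $W_t$ are i.i.d. along each residue class modulo $L+2s+1$. Hence $G_t=F_n(W_t)1\{\|X_t\|>u_n\}$ satisfies $E\|\sum_t(G_t-EG_t)\|_{\mathcal A}\le Cb_n\sqrt{nv_n}$.

Also $\operatorname{Var}N_n\le Cnv_n$, $EN_n=(n-2s)v_n$ and $\|\bar F_n\|_{\mathcal A}\le b_n$. By (SO) with $f=1$,
$$u_n^\alpha v_n=c_X+O(u_n^{-\alpha\rho}),\tag{A.1}$$
so $nv_n$ is of order $k_n$. The assertion follows because, for $N_n>0$, the difference in question equals
$$N_n^{-1}\Big(\sum_{s<t\le n-s}(G_t-EG_t)-(N_n-EN_n)\bar F_n\Big).\qquad∎$$

*Proof of Theorem 2.1.* (i) By Lemma A.3, both estimators are within $O_P(k_n^{-1/2})$ of the corresponding conditional means. It remains to bound the biases.

For the forward estimator, $f(x)=1_A(x_i/\|x_0\|)1\{\|x_0\|>4\}$ satisfies $f=f\circ T$, because $A\subset\{\|y\|>1/4\}$. Condition (SO) at the level $u_n/4$ and (A.1) bound the bias by $Cu_n^{-\alpha\rho}$.

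For the projection estimator, write $\xi=\sum_{j\le J}\psi_j+(\xi-\xi_J)$, where $2^J\le u_n^{\alpha\rho/(1+\rho)}<2^{J+1}$. Lemmas A.1 and A.2, together with (1.2) and (A.1), give
$$\|\bar p_n-p\|_{\mathcal A}\le C\big((2^Ju_n^{-\alpha})^\rho+2^{-J}\big)\le Cu_n^{-\alpha\rho/(1+\rho)}.$$

(ii) The laws of a sign with mean $\delta$ and of a sign with mean $-\delta$ have Hellinger affinity $(1-\delta^2)^{1/2}$. The total variation distance between their $N$-fold products is therefore at most
$$\big(1-(1-\delta^2)^N\big)^{1/2}\le\delta\sqrt N.\tag{A.2}$$
Use the series (2.3) with $a=n^{1/(1+2\rho)}$, $\varepsilon=a^{-\rho}$, $\delta=\varepsilon/4$ and $\sigma=1$. For large $n$, at most $2n$ times can be the centre of a cluster meeting the sample. The expected number of large clusters among them is at most $2n/a=2\varepsilon^{-2}$.

Condition on everything except the signs $S$. By (A.2) and Jensen's inequality, the sample laws for $\tau=\pm1$ are within total variation distance $\sqrt2/4<1/2$. On the other hand, for $A_0=\{y:\mathbf e\cdot y\ge0,\ \|y\|>1/4\}$, formula (2.4) gives
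$$p^{\sigma,1}(A_0)-p^{\sigma,-1}(A_0)=\delta/Z\ge\delta/3.\tag{A.3}$$
So under one of the two laws the error is at least $\delta/6$ with probability at least $1/4$. ∎

### A.2. Proof of Theorem 2.2

Define
$$B_\sigma=\{\sigma\mathbf e\cdot y\le-1,\ 1<\varepsilon\|y\|^\alpha\le2\}\cup\{\sigma\mathbf e\cdot y\ge1,\ 2<\varepsilon\|y\|^\alpha\le3\},$$
$$g_\sigma(y)=\|y\|^\alpha\big(1\{1/4<\|y\|\le3/4\}+1_{B_\sigma}(y)\big).$$
By (2.4),
$$p^{\sigma,\tau}(g_\sigma)=\frac{1+E\|V\|^\alpha}{Z}\ge1-\varepsilon,\qquad p^{-\sigma,\tau}(B_\sigma)=0.\tag{A.4}$$
The annulus and the two parts of $B_\sigma$ are each a difference of two nested sets in $\mathcal A$. The same is true of their intersections with $\{\|y\|>r\}$. Integrating over level sets shows that every finite signed measure $\nu$ satisfies
$$|\nu(B_\sigma)|\le4\|\nu\|_{\mathcal A},\qquad|\nu(g_\sigma)|\le(2+12/\varepsilon)\|\nu\|_{\mathcal A}\le14\|\nu\|_{\mathcal A}/\varepsilon.\tag{A.5}$$

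The next lemma says that the part of an accurate estimate which accounts for the precursors carries almost all the mass.

**Lemma A.4.** *Let $\mu=\mu'+\mu''$ be a probability measure with $\mu',\mu''\ge0$. Suppose that, for some $\Delta,\zeta\ge0$,*
$$\|\mu-p^{\sigma,\tau}\|_{\mathcal A}\le\Delta,\qquad\mu''(B_\sigma)\le4\Delta,\qquad\mu'(g_\sigma)\le(1+\zeta)|\mu'|.$$
*Then $|\mu''|\le(\varepsilon+\zeta+26\Delta/\varepsilon)/(1-q)$, where $q=(3/4)^\alpha$.*

*Proof.* We have $g_\sigma\le q$ outside $B_\sigma$ and $g_\sigma\le3/\varepsilon$ on $B_\sigma$. By (A.4) and (A.5),
$$1-\varepsilon-14\Delta/\varepsilon\le\mu(g_\sigma)\le|\mu'|+\zeta+q|\mu''|+12\Delta/\varepsilon.$$
Now insert $|\mu'|=1-|\mu''|$. ∎

When $\varepsilon$ is a negative power of $n$, we have $|\log\|y\||\le C\log n$ wherever $g_\sigma(y)\ne0$. Hence
$$g_\sigma(y)\le(1+\zeta_n)\|y\|^{\hat\alpha_n},\qquad\zeta_n:=\exp\big(C|\hat\alpha_n-\alpha|\log n\big)-1,\tag{A.6}$$
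and $\zeta_n\to0$ in probability by (I).

*Proof of Theorem 2.2.* (i) Fix an integer $\ell>1/(\beta-\beta_0)$. Use the series (2.3) with
$$a=n^\beta,\qquad\varepsilon=n^{-\beta\rho},\qquad\delta=\frac{\varepsilon}{8\sqrt{2\ell}}.$$
Put $\kappa=(1-q)/(28000\,\ell)$ and $\Delta=\kappa\delta$. We couple the four samples indexed by $(\sigma,\tau)$ so that, with probability at least $1/2$, one of the four estimates has error greater than $\Delta$. This implies (2.2).

*Step 1: common variables.* All four samples use the same bits and the same marks $R,U,V$. Let $\mathcal F$ be the $\sigma$-field these generate. It determines the norms, hence $\hat\alpha_n$, and which clusters are large or giant. Only clusters meeting the sample are considered.

Call two clusters *neighbours* if some block meets both, so that each cluster is its own neighbour. Centres of neighbours are within distance $m_n+s$. Let $\Omega_1\in\mathcal F$ be the event that no large cluster has more than $\ell$ large neighbours. Then
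$$P(\Omega_1^c)\le2n\big(2(m_n+s)/a\big)^\ell\to0.$$

Call a block *heavy* if it meets a giant cluster, and *light* otherwise. Let $\mathcal I$ be the set of large clusters that meet a heavy block. The expected number of giant clusters is at most $2n\varepsilon/a$, which is at most $2\varepsilon^{-2}$ because $\beta(1+3\rho)\ge1$. Therefore
$$E\big[\#\mathcal I\cdot1_{\Omega_1}\big]\le2\ell\varepsilon^{-2}.\tag{A.7}$$

*Step 2: coupling the signs.* Given $\mathcal F$, construct the families of signs $S^{1}$ and $S^{-1}$ for the two values of $\tau$. Do this independently on three groups of clusters.

- Clusters that are not large receive the same fair signs in both families.
- On $\mathcal I$, use a maximal coupling of the two vectors of signs.
- For the other large clusters, let the pairs $(S^1,S^{-1})$ be independent. They take the values $(1,1)$, $(-1,-1)$ and $(1,-1)$ with probabilities $(1-\delta)/2$, $(1-\delta)/2$ and $\delta$.

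Let $\Omega_2$ be the event that the families agree on $\mathcal I$. By (A.2) and (A.7),
$$P(\Omega_1\setminus\Omega_2)\le\delta\sqrt{2\ell}/\varepsilon=1/8.$$
The data in a light block do not depend on $\sigma$. We may thus write $M''_\tau$ for the sum of the $M_b$ over the light blocks. On $\Omega_2$, the data in a heavy block do not depend on $\tau$, and we write $M'_\sigma$ for the sum over the heavy blocks.

*Step 3: sensitivity of the light blocks.* Call a light block *disturbed* if it meets a cluster of the third group whose two signs differ. Let $D_\tau$ be the total mass that the disturbed blocks contribute to $M''_\tau$.

Given $\mathcal F$ and $S^\tau$, the measures of the light blocks under $\tau$ are known. Each cluster of the third group has differing signs with conditional probability at most $2\delta/(1+\delta)\le2\delta$. On $\Omega_1$, a block meets at most $\ell$ such clusters, so
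$$E[D_\tau\mid\mathcal F,S^\tau]\le2\ell\delta\,|M''_\tau|.$$
By the conditional Markov inequality, the event
$$\Omega_3=\{D_\tau\le32\,\ell\delta\,|M''_\tau|\text{ for }\tau=\pm1\}$$
satisfies $P(\Omega_1\setminus\Omega_3)\le1/8$. Hence $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3\cap\{\zeta_n\le\kappa\}$ has probability at least $1/2$ for large $n$.

*Step 4: the four estimates cannot all be accurate.* Let $n$ be so large that $\varepsilon\le\kappa$. Suppose that, at some outcome in $\Omega$, all four estimates $\hat\mu^{\sigma,\tau}$ have error at most $\Delta$. Their denominators $\Lambda_{\sigma,\tau}=|M'_\sigma|+|M''_\tau|$ are positive, since $\delta_0$ has error at least $1/3$.

Choose $\sigma$ with $|M'_\sigma|\ge|M'_{-\sigma}|$. By (A.4) and (A.5), for both values of $\tau$,
$$\frac{M''_\tau(B_\sigma)}{\Lambda_{\sigma,\tau}}\le\frac{M''_\tau(B_\sigma)}{\Lambda_{-\sigma,\tau}}\le\hat\mu^{-\sigma,\tau}(B_\sigma)\le4\Delta.$$
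By (BA) and (A.6), $M'_\sigma(g_\sigma)\le(1+\kappa)|M'_\sigma|$. Lemma A.4 now gives
$$\frac{|M''_\tau|}{\Lambda_{\sigma,\tau}}\le\frac{28\kappa}{1-q}=\frac1{1000\,\ell},\qquad\text{and so}\qquad\frac{D_\tau}{\Lambda_{\sigma,\tau}}\le0.032\,\delta.$$

The heavy blocks and the undisturbed light blocks contribute the same measure for $\tau=1$ and $\tau=-1$. Both $\hat\mu^{\sigma,1}$ and $\hat\mu^{\sigma,-1}$ are mixtures giving weight at least $1-0.032\,\delta$ to the normalization of this measure. Their values on $A_0$ therefore differ by at most $0.064\,\delta$. Together with (A.3) this gives $\delta/3\le0.064\,\delta+2\kappa\delta$, which is false.

(ii) The proof of (i) uses (BA) only for the series (2.3). For these, write an element of (2.1) as
$$\sum_I\frac{\omega_I}{\sum_{h\in I}\|X_h\|^{\hat\alpha_n}}\ \sum_{t\in I,\,X_t\ne0}\|X_t\|^{\hat\alpha_n}\,\delta_{X_{t+i}1\{t+i\in I\}/\|X_t\|},\tag{A.8}$$
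and group the terms by the cluster containing $t$. If $X_t$ and $X_{t+i}$ are both nonzero, they lie in the same cluster. Each group therefore satisfies the moment inequality in (BA).

The grouping of the nonzero observations can be read off from the norms, and each group lies in a block of length $2|i|+1$. If the weights are functions of the norms, then (BA) holds with $m_n=2|i|+1$. So the proof of (i) applies with $\beta_0=0$. ∎

### A.3. Proof of Theorem 2.3

We write $\hat f$ and $\hat\nu$ for Fourier transforms in this subsection.

**Lemma A.5.** *Let $\nu$ be a finite signed measure, and let $f$ be smooth with compact support in $\{1/4<\|y\|<1\}$. Then*
$$|\nu(f)|\le C\|\nu\|_{\mathcal A}\Big(\int|\hat f(z)|^2\|z\|^{d+1}\,dz\Big)^{1/2}.$$

*Proof.* Restrict $\nu$ to $\{1/4<\|y\|\le1\}$ and add a multiple of $\delta_0$ to make the total mass zero. The resulting measure $\nu_0$ satisfies $\nu_0(f)=\nu(f)$, and $|\nu_0(H)|\le4\|\nu\|_{\mathcal A}$ for all closed half-spaces $H$.

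For a unit vector $\theta$, the function $x\mapsto\nu_0\{y:\theta\cdot y\le x\}$ vanishes outside $[-1,1]$. Its Fourier transform at $r$ has modulus $|\hat\nu_0(r\theta)|/|r|$. By Plancherel's theorem,
$$\int|\hat\nu_0(r\theta)|^2r^{-2}\,dr\le C\|\nu\|^2_{\mathcal A}.$$
Integration over $\theta$ gives $\int|\hat\nu_0(z)|^2\|z\|^{-d-1}dz\le C\|\nu\|_{\mathcal A}^2$. Fourier inversion and the Cauchy–Schwarz inequality complete the proof. ∎

*Proof of Theorem 2.3.* Let $P_n$ be the law of (2.3) with $\sigma=\tau=1$, $\delta=0$, $a=n^{1/(1+\gamma_d\rho)}$ and $\varepsilon=a^{-\rho}$. Then $n\varepsilon/a=\varepsilon^{-2d/(d+1)}\to\infty$. The number of giant clusters is bounded by a binomial variable with parameters $2n$ and $\varepsilon/a$. So, with probability tending to one, it is at most $N=\lceil3\varepsilon^{-2d/(d+1)}\rceil$, and also $\varepsilon+\zeta_n\le(1-q)/96$. We work on this event.

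Let $\mu\in\mathcal C_n$ and $\Delta=\|\mu-p_n\|_{\mathcal A}$. Split (A.8) as $\mu=\mu'+\mu''$, where $\mu'$ collects the terms from giant clusters. As shown after (A.8), $\mu'$ satisfies the moment inequality with index $\hat\alpha_n$, whatever the weights are. The measure $\mu''$ is concentrated on $\{\|y\|<1\}$, so $\mu''(B_1)=0$. If $|\mu''|>1/48$, then (A.6) and Lemma A.4 give $\Delta\ge c\varepsilon$.

Suppose instead that $|\mu''|\le1/48$. The restriction of $\mu'$ to $Q$ is supported on at most $N$ points, one for each giant cluster. Divide $Q$ into $r^d$ congruent cubes, where $r=\lceil(2N)^{1/d}\rceil$. At least half of these contain none of the points in their interior.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ and integral $1/2$. Let $f$ be the sum of rescaled copies of $\varphi$, one in each of these empty cubes. Then $0\le f\le1$ and $\mu'(f)=0$. By (2.4),
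$$p_n(f)=\frac{Ef(V)}{2Z}\ge\frac1{24},\qquad\text{hence}\qquad(p_n-\mu)(f)\ge\frac1{48}.$$
The copies have disjoint supports. Thus $f$ has $L^2$-norm at most $C$, and its partial derivatives of order $d+1$ have $L^2$-norm at most $Cr^{d+1}$. By Cauchy–Schwarz and Plancherel, $\int|\hat f(z)|^2\|z\|^{d+1}dz\le Cr^{d+1}$. Lemma A.5 yields $\Delta\ge c\,r^{-(d+1)/2}\ge c\varepsilon$. ∎

### A.4. Proof of Theorem 3.1

The marginal of $\Gamma_t$ at lag $i$ is $\tilde\xi(W_t)$, where
$$\tilde\xi(x)=\sum_{j\le J}\psi_j(x)+\sum_{l\ge1}3^l\,1\{\|x_0\|^\alpha>3^lu_n^\alpha\}\,\psi_{J+l}(x).$$
Apply Lemma A.2 with $u=u_n$ to the first sum, and with $u^\alpha=3^lu_n^\alpha$ to the $l$-th term of the second. By Lemma A.1 and (1.2), $\sum_jE\psi_j(\Theta)=p$ on $\mathcal A$. Together with (A.1) this gives
$$\big\|E[\tilde\xi(W_0)\mid\|X_0\|>u_n]-p\big\|_{\mathcal A}\le C(2^Ju_n^{-\alpha})^\rho\sum_{l\ge0}(2/3)^{l\rho}\le C(2^Ju_n^{-\alpha})^\rho.$$

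By (SO), $P(\|X_0\|^\alpha>3^lu_n^\alpha\mid\|X_0\|>u_n)\le C3^{-l}$. In view of Lemma A.1, we may apply Lemma A.3 to $F_n=\tilde\xi-\xi$ with
$$b_n=C2^{-J}\sum_{l\ge0}3^l\,2^{-l}\,3^{-l/2}\le C2^{-J}.$$
These two bounds prove (3.1). Assertion (i) follows because $\|\hat p_n-\bar p_n\|_{\mathcal A}=O_P(k_n^{-1/2})$.

For (ii), by (3.1) and $N_n/(nv_n)\to1$ in probability, it suffices to study $(nv_n)^{-1/2}\sum_th_t(A)$, where
$$h_t(A)=1\{\|X_t\|>u_n\}\big(\xi(W_t)(A)-\bar p_n(A)\big).$$
These variables are centred, bounded by 1 and $(L+2s)$-dependent.

By (1.2), two facts hold almost surely. First, no ratio $\Theta_{h+i}/\|\Theta_h\|$ with $\Theta_h\ne0$ lies in $\partial A\cup\partial B$. Second, any two nonzero entries of $\Theta$ are at most $s$ apart, so the window around any nonzero entry contains all of them. Moreover $P\{\|Y_j\|=1\}=0$, and $\bar p_n\to p$ on $\mathcal A$. The definition of the tail process and the continuous mapping theorem now give, for each $j$,
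$$v_n^{-1}E[h_0(A)h_j(B)]\to E\big[1\{\|Y_j\|>1\}\big(\xi(\Theta)(A)-p(A)\big)\big(\xi(\Theta)(B)-p(B)\big)\big].$$
Since $P(\|Y_j\|>1\mid\Theta)=\|\Theta_j\|^\alpha\wedge1$, summation over $|j|\le L+2s$ yields (3.2).

A centred $m$-dependent triangular array with fixed $m$ has asymptotically normal row sums if the variances of these sums converge, the sums of the individual variances are bounded, and Lindeberg's condition holds (Orey, 1958). Here Lindeberg's condition is immediate from $nv_n\to\infty$. The Cramér–Wold device completes the proof. ∎
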